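# Link-Aware Semi-Decentralized Federated Learning: The Sharp Trade-off between Degrees, D2D Steps, and Uplinks

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-decentralized federated learning, clients mix their updates over device-to-device (D2D) links before a server samples a few of them. Parasnis et al. use node degrees to decide how many clients to sample uniformly. Their protocol, however, collects the links themselves, and we ask what this information is worth. Suppose that $n$ clients perform $k$ steps of equal-neighbor mixing over time-varying digraphs with out-degrees at least $\alpha n$. We construct an unbiased rule that uses $m\ge2$ uplinks and recovers the average update with mean squared error at most

$$\frac{k^k}{(k+1)^{k+1}}\cdot\frac1m\left(\frac{1-\alpha}{\alpha(m-1)}\right)^k$$

times the variance of the updates. No connectivity, regularity, or spectral gap is required. Even among adaptive and nonlinear rules, the bound is exactly optimal for infinitely many parameters, and it is asymptotically optimal for every $\alpha$ and $k$. A server that knows only the degrees has worst-case error of order at least $1/m$ for every $k$. Thus, once the links are known, each D2D step gains a full power of $m$, and $O(n^{1/(k+1)})$ uplinks per cluster give linear speedup in training.

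## 1 Introduction

Federated learning (FL) [2] trains a model by repeatedly averaging updates computed on many devices. Device-to-server (D2S) transmissions are expensive, so the server usually hears from a small sample. Semi-decentralized FL [3, 6] adds cheap D2D exchanges, after which each sampled device also carries information about its neighbors.

Parasnis, Hosseinalipour, Chu, Chiang, and Brinton [1] study this architecture on clusters that are time-varying digraphs. Each client splits its update equally among its out-neighbors, and the server samples uniformly within each cluster. They bound the sampling error by the two largest singular values of the mixing matrix. They then bound those singular values by node degrees, for clusters whose minimum out-degree fraction $\alpha$ is at least $1/2$.

To compute these degrees, every client in [1] reports its list of in-neighbors to an access point. The access point therefore holds the whole digraph, but it forwards only the degrees. This suggests a question: *with the D2D protocol unchanged, how many uplinks does a given minimum degree require if the links are used to choose the sample and its weights?*

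To see why the answer can change, consider two dense communities joined by a few links. Mixing barely reduces the disagreement between them, so uniform sampling gains almost nothing. A server that sees the communities can query one client in each. More generally, a degree condition allows some disagreement modes to decay slowly, but it limits how many can do so. We turn this observation into a sharp trade-off.

### 1.1 Summary of Contributions

1. ***Sharp Degree–Step–Uplink Trade-off:*** We show that the minimax aggregation error decays as $m^{-(k+1)}$ and determine its leading constant for every $\alpha\in(0,1)$. Under an integrality condition we determine the error exactly (Theorem 4.3).
2. ***A Barrier for Degree-Based Rules:*** Without the links, no rule improves asymptotically on the worst-case error of uniform sampling over regular digraphs (Theorem 4.4).
3. ***A Bound on All Singular Values:*** We give a tight bound on the whole spectrum of a normalized product of equal-neighbor matrices. It involves only the minimum out-degree (Proposition 5.1).
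4. ***Link-Aware Learning Algorithm:*** A polynomial-time, exactly unbiased sampler comes arbitrarily close to the bound. We also derive the resulting convergence rate (Proposition 4.2 and Theorem 4.5).

***Notation:*** Let $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and let $\mathbf 1$ be the all-ones vector. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. For $K\succeq0$, $e_j(K)$ is the $j$-th elementary symmetric polynomial of its eigenvalues, with $e_0=1$.

### 1.2 Related Work

***Semi-decentralized FL:*** The analyses in [1, 3, 4, 5] sample clients uniformly, globally or within clusters, and measure mixing by a leading eigenvalue or singular value. In the recent analysis of Rodio et al. [5], for instance, the sampling error is $\frac{n-m}{m(n-1)}$ times the disagreement left by mixing. D2D steps then change the coefficient of $1/m$ but not its exponent. Collaborative relaying [6] optimizes the D2D weights against uplink failures, whereas we keep those weights fixed.

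***Quadrature on Graphs:*** Choosing weighted vertices to estimate a graph average was studied by Linderman and Steinerberger [7]. The closest result to ours is due to Steinerberger and Thomas [8]. On a fixed, connected, regular undirected graph, they find a probability measure on $m$ vertices whose $k$-step random walk has squared distance at most $\lambda_{m+1}^{2k}$ from uniform. Here the eigenvalues are ordered by modulus. With the trace bound, this gives error $n\big(\frac{1-\alpha}{\alpha m}\big)^k$ in our normalization. By allowing random signed weights, we improve this by a factor of order $nm$ for fixed $k$, and we cover irregular time-varying digraphs.

***Randomized Integration:*** Krieg [9] gives unbiased quadratures whose error is governed by the singular values of an embedding. Combined with our Proposition 5.1, his result would give the order $m^{-(k+1)}$, with a constant $2^{O(k^2)}$. For the sharp constant we use volume sampling [10]. Our Lemma 4.1 is an affine version of identities in [10, 11], and its unbiasedness parallels [12]. Minimizing the spectral norm of a design's covariance is also the objective in [13].

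***Other Borrowed Ideas:*** Our normalization is that of push-sum [14]. For $k=1$, the sum bound in Proposition 5.1 amounts to the known comparison of $\chi^2$-information with maximal leakage [15]. The shrinkage profile in (5) is Pinsker's [16]. Lemma B.1 is a fact about sums of Bernoulli variables of the kind studied in [17]. Our lower bound combines the symmetry of block designs, used for gradient coding in [18], with the classical minimaxity of the sample mean [19].

## 2 Semi-Decentralized FL Setup

### 2.1 System Model and Learning Objective

There are $N$ clients and a parameter server (PS). Client $j$ has a loss $f_j:\mathbb R^p\to\mathbb R$, and the goal is to find the minimizer $x^*$ of $f=\frac1N\sum_jf_j$. In each global round, the clients are partitioned into clusters with no links between them. The partitions and digraphs form an arbitrary deterministic sequence. Except when discussing training, we consider one round and one cluster, whose clients we label $[n]$.

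### 2.2 D2D and D2S Models

The cluster performs $k\ge1$ D2D steps on digraphs $G_1,\dots,G_k$. The protocol of [1] is the case $k=1$. Self-loops are allowed and count toward degrees, and every client has at least one in-neighbor at each step. We call the sequence *$\alpha$-dense* if all out-degrees are at least $\alpha n$. Throughout,

$$0<\alpha<1,\qquad \gamma:=\frac{1-\alpha}{\alpha}.$$

A digraph is *$d$-regular* if all its in-degrees and out-degrees equal $d$.

The *equal-neighbor matrix* $A_s$ has $(i,j)$ entry $1/d_j^+$ if $j\to i$ is a link of $G_s$, and zero otherwise. Here $d_j^+$ is the out-degree of $j$ in $G_s$, so $A_s$ is column-stochastic. If the clients start with $g_1,\dots,g_n\in\mathbb R^p$, then client $i$ ends with

$$\Delta_i=\sum_jA_{ij}g_j,\qquad A:=A_k\cdots A_1.$$

An *$m$-uplink rule* reads at most $m$ of the vectors $\Delta_i$ and outputs an estimate $\hat g$ of $\bar g=\frac1n\sum_jg_j$. It may be randomized, adaptive, nonlinear, and biased. Its *error factor* is the least $R\in[0,\infty]$ such that, for all inputs,

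$$\mathbb E\|\hat g-\bar g\|^2\le R\,H(g),\qquad H(g):=\frac1n\sum_j\|g_j-\bar g\|^2. \tag{1}$$

Our object of study is

$$R_k(m,\alpha):=\sup_n\ \sup_{\alpha\text{-dense }(G_1,\dots,G_k)}\ \inf_{m\text{-uplink rules}}R.$$

The order of the quantifiers lets the rule depend on the links.

## 3 Proposed Method for Link-Aware Learning

### 3.1 Local Model Updates

In round $t$, client $j$ starts at the global model $x^{(t)}$ and takes $T$ stochastic gradient steps of size $\eta_t$. Its update $g_j$ is its final local model minus $x^{(t)}$.

### 3.2 Intra-Cluster Mixing

The clients run the $k$ D2D steps and report their in-neighbor lists as in [1]. From these lists, the access point computes $A$ and

$$\nu=A\mathbf 1,\qquad \pi_i=\frac{\nu_i}{n},\qquad b_i=\sqrt n\left(\frac{A_{ij}}{\nu_i}-\frac1n\right)_{j\in[n]}.$$

All $\nu_i$ are positive, and $\pi$ is a probability vector. Moreover, $b_i\perp\mathbf 1$, $\|b_i\|^2\le n$, and $\sum_i\pi_ib_i=0$. The matrix with rows $\sqrt{\pi_i}\,b_i^\top$ is

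$$B=\operatorname{diag}(\nu)^{-1/2}A\left(I-\tfrac1n\mathbf 1\mathbf 1^\top\right). \tag{2}$$

### 3.3 Global Aggregation at the PS

The access point selects a set $S$ of at most $m$ clients and real weights with $\sum_{i\in S}w_i=1$. The PS forms

$$\hat g=\sum_{i\in S}w_i\frac{\Delta_i}{\nu_i}. \tag{3}$$

Writing $z=\sum_{i\in S}w_ib_i$, we have

$$\hat g-\bar g=\frac1{\sqrt n}\sum_jz_j(g_j-\bar g). \tag{4}$$

The selection does not depend on the updates. Hence the rule is unbiased if $\mathbb Ez=0$, and its error factor is at most $\|\mathbb Ezz^\top\|$.

For $\Sigma\succ0$, put $h_i=\Sigma^{1/2}b_i$. For an $m$-set $S$ and any $i\in S$, let $V(S)$ be the Gram determinant of the vectors $h_j-h_i$, $j\in S\setminus\{i\}$. It does not depend on $i$, and it is proportional to the squared volume of the simplex with vertices $h_j$, $j\in S$. A *$\Sigma$-draw* has two steps:

- Choose $S$ with probability proportional to $\pi_SV(S)$, where $\pi_S=\prod_{i\in S}\pi_i$.
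- Choose the weights, summing to one, that minimize $z^\top\Sigma z$.

A single draw controls the error in the directions emphasized by $\Sigma$. Algorithm 1 balances all directions by online gradient ascent [20].

> **Algorithm 1: Link-Aware Client Selection**
>
> **Input:** $A$, $m\ge2$, $\varepsilon\in(0,1)$.
>
> 1. Replace $m$ by $\min\{m,\,1+\operatorname{rank}B\}$.
> 2. Set $\mathcal D=\{\Sigma\succeq\frac\varepsilon nI:\operatorname{tr}\Sigma=1\}$, $\Sigma_1=I/n$, and $Q=\lceil n^4/\varepsilon^4\rceil$.
> 3. For $q=1,\dots,Q$, make a $\Sigma_q$-draw $(S_q,w_q,z_q)$. Let $\Sigma_{q+1}$ be the Frobenius projection of $\Sigma_q+\varepsilon^3n^{-4}z_qz_q^\top$ onto $\mathcal D$.
> 4. **Return** $(S_q,w_q)$ for an independent uniform $q\in[Q]$.

Only the returned clients transmit. The clusters make their selections independently, with fresh randomness in each round. The PS sets $x^{(t+1)}=x^{(t)}+\sum_\ell\frac{n_\ell}{N}\hat g_\ell$, where $n_\ell$ is the size of cluster $\ell$.

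## 4 Error and Convergence Analysis

Proposition 5.1 is proved in Section 5. All other proofs are in the appendix.

### 4.1 Assumptions and Preliminaries

The following assumptions are needed only for Theorem 4.5.

**Assumption 1 (Loss Functions).** Every $f_j$ is $\mu$-strongly convex and $\beta$-smooth.

**Assumption 2 (SGD Noise).** Conditionally on the past, the stochastic gradients are unbiased, are independent across clients, and have variance at most $\varrho^2$.

We measure data heterogeneity by $\zeta^2=\frac1N\sum_j\|\nabla f_j(x^*)\|^2$. Running times count real arithmetic operations, with eigendecompositions taken as exact.

### 4.2 Results

We begin with a single draw.

**Lemma 4.1.** *Let $\Sigma\succ0$, $K=\Sigma^{1/2}B^\top B\Sigma^{1/2}$, and $1\le m\le1+\operatorname{rank}B$. A $\Sigma$-draw can be generated in polynomial time, and*

$$\mathbb Ez=0,\qquad \mathbb E\,z^\top\Sigma z=\frac{e_m(K)}{e_{m-1}(K)}.$$

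This leads to a counterpart of the connectivity factor of [1] that uses all the nonzero singular values $\sigma_i$ of $B$:

$$\Phi(A,m):=\frac{m-1}{m}\,\inf_\theta\ \frac{\theta^2}{m-1-\sum_i(1-\theta/\sigma_i)_+^2}. \tag{5}$$

The infimum is over those $\theta>0$ for which the denominator is positive.

**Proposition 4.2.** *Let $m\ge2$. Algorithm 1 runs in time polynomial in $n$ and $1/\varepsilon$. It gives an unbiased rule with error factor at most $(\Phi(A,m)+\varepsilon)/(1-\varepsilon)$. There is also an unbiased rule of the form (3) with error factor at most $\Phi(A,m)$.*

For $m<n$, taking $\theta=\sigma_1\frac{n-m}{n-1}$ gives $\Phi\le\frac{n-m}{m(n-1)}\sigma_1^2$. On regular digraphs, the right side is the error factor of uniform sampling without replacement. So $\Phi$ is never worse than that baseline on these networks.

To state the main result, define

$$u:=\max\left\{\gamma,\ \frac{k+1}{k}(m-1)\right\},\qquad \Psi_k(m,\alpha):=\frac1m\left(1-\frac{m-1}{u}\right)\left(\frac\gamma u\right)^k. \tag{6}$$

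The last expression is largest at $u=\frac{k+1}{k}(m-1)$. Therefore

$$\Psi_k(m,\alpha)\le\frac{c_k\,\gamma^k}{m(m-1)^k},\qquad c_k:=\frac{k^k}{(k+1)^{k+1}}, \tag{7}$$

with equality whenever $m-1\ge k\gamma/(k+1)$. In particular, equality holds for all $m\ge2$ when $\alpha\ge1/2$.

**Theorem 4.3 (Sharp Trade-off).** *Let $k\ge1$, $m\ge2$, and $0<\alpha<1$.*

*(a) Every $\alpha$-dense sequence satisfies $\Phi(A,m)\le\Psi_k(m,\alpha)$. Hence $R_k(m,\alpha)\le\Psi_k(m,\alpha)$.*

*(b) If $u+1$ and $\alpha(u+1)$ are integers, then $R_k(m,\alpha)=\Psi_k(m,\alpha)$.*

*(c) For every fixed $k$ and $\alpha$,*

$$\lim_{m\to\infty}m^{k+1}R_k(m,\alpha)=\frac{k^k}{(k+1)^{k+1}}\left(\frac{1-\alpha}{\alpha}\right)^k.$$

For the one-step protocol of [1], the theorem gives

$$R_1(m,\alpha)\le\frac{1-\alpha}{4\alpha\,m(m-1)},$$

with equality whenever $\alpha(2m-1)$ is an integer. The upper bound uses an unbiased, nonadaptive, linear rule on arbitrary digraphs. The lower bounds allow all rules and use regular digraphs. Thus irregular degrees cost nothing at leading order in the worst case, and adaptivity, nonlinearity, and bias gain nothing.

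The next result shows that knowledge of the links is essential.

**Theorem 4.4 (Degrees Alone).** *Fix $k$ and $\alpha$, and put $d=\lceil\alpha n\rceil$.*

*(a) On $d$-regular sequences, uniform sampling without replacement has error factor at most $\frac{n-m}{m(n-1)}\min\{1,\gamma\}^{2k}$.*

*(b) For each $\varepsilon>0$ there are integers $M$ and $C$ with the following property. Let $m\ge C$, $n\ge Cm$, and $M\mid n$. For every $m$-uplink rule chosen without knowledge of the links, there is a strongly connected $d$-regular digraph such that, when it is used at all $k$ steps, the error factor is at least*

$$(1-\varepsilon)\frac{\min\{1,\gamma\}^{2k}}{m}.$$

All the digraphs in (b) have the same degrees and form a single cluster, so the information sent to the PS in [1] cannot distinguish them. For $\alpha\le1/2$, the worst case is asymptotically the same as with no mixing at all.

Finally, we return to training.

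**Theorem 4.5 (Convergence).** *Let Assumptions 1 and 2 hold. Suppose that in every round each cluster $\ell$ uses an unbiased rule whose error factor $R_\ell$ satisfies $n_\ell R_\ell/N\le\bar R\le1$. Put $Z=\zeta^2+\varrho^2/T$, $t_1=144\beta^2/\mu^2$, and $\eta_t=3/(\mu T(t+t_1))$. Then*

$$\mathbb E\|x^{(t)}-x^*\|^2\le\left(\frac{t_1}{t+t_1}\right)^3\|x^{(0)}-x^*\|^2+\frac{9\varrho^2/(NT)+72\bar RZ}{\mu^2(t+t_1)}+\frac{1296\,\beta^2Z}{\mu^4(t+t_1)^2}.$$

If $R_\ell\le1/n_\ell$ for all clusters, the leading term is $O(Z/(\mu^2Nt))$, which is linear speedup in $N$. By (7), an $\alpha$-dense cluster of size $n$ reaches this error factor with

$$m=1+\left\lceil(c_k\gamma^kn)^{1/(k+1)}\right\rceil$$

uplinks. By Theorem 4.4, a rule based on degrees needs $\Omega(n)$ uplinks to guarantee the same error factor.

## 5 Singular Value Bounds

When in-degrees are uneven, an equal-neighbor matrix can have norm well above one. The normalization in (2) removes this effect, and it is compatible with products.

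**Proposition 5.1.** *For every $\alpha$-dense sequence of $k$ digraphs,*

$$\sigma_1(B)\le1,\qquad\sum_i\sigma_i(B)^{2/k}\le\gamma.$$

*Proof.* Let $\nu^{(0)}=\mathbf 1$ and $\nu^{(s)}=A_s\nu^{(s-1)}$. Define

$$D_s=\operatorname{diag}(\nu^{(s)}),\qquad \tilde A_s=D_s^{-1/2}A_sD_{s-1}^{1/2},\qquad q_s=n^{-1/2}D_s^{1/2}\mathbf 1.$$

Each $q_s$ is a unit vector. We have $\tilde A_sq_{s-1}=q_s$, and column-stochasticity gives $\tilde A_s^\top q_s=q_{s-1}$. Hence

$$B_s:=\tilde A_s(I-q_{s-1}q_{s-1}^\top)=(I-q_sq_s^\top)\tilde A_s,$$

and the product telescopes to $B=B_k\cdots B_1$.

Write $a_{ij}$ for the entries of $A_s$. Since $\sum_ja_{ij}\nu_j^{(s-1)}=\nu_i^{(s)}$, the Cauchy–Schwarz inequality gives

$$\|\tilde A_sy\|^2=\sum_i\frac1{\nu_i^{(s)}}\Big(\sum_ja_{ij}\sqrt{\nu_j^{(s-1)}}\,y_j\Big)^2\le\sum_{i,j}a_{ij}y_j^2=\|y\|^2.$$

Thus $\|B_s\|\le1$, which proves the first claim. Since $a_{ij}\le1/(\alpha n)$, we also have

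$$\|B_s\|_F^2+1=\|\tilde A_s\|_F^2=\sum_i\frac{\sum_ja_{ij}^2\nu_j^{(s-1)}}{\nu_i^{(s)}}\le\sum_i\max_ja_{ij}\le\frac1\alpha.$$

Horn's product inequalities [21, §3.3] imply that $\sum_i\sigma_i(X_k\cdots X_1)^a\le\sum_i\prod_s\sigma_i(X_s)^a$ for square matrices and every $a>0$. Taking $a=2/k$ and applying Hölder's inequality gives

$$\sum_i\sigma_i(B)^{2/k}\le\prod_s\Big(\sum_i\sigma_i(B_s)^2\Big)^{1/k}\le\gamma.\qquad\blacksquare$$

**Remark 1.** If step $s$ has minimum out-degree fraction $\alpha_s\in(0,1)$, the proof allows $\gamma$ to be replaced by the geometric mean of the numbers $1/\alpha_s-1$. The same replacement is then valid in Theorem 4.3(a).

The extremal networks come from block designs. A *2-design* consists of $v$ points and $v'$ blocks of size $\kappa$, with repetitions allowed. Each point lies in $r_1=v'\kappa/v$ blocks, and each pair of points lies in $r_2=r_1(\kappa-1)/(v-1)$ blocks.

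**Proposition 5.2.** *Take a 2-design with $1\le\kappa<v$ and $v>m$. Let $n$ be a common multiple of $v$ and $v'$, and put $\sigma^2=\frac{v-\kappa}{\kappa(v-1)}$. There is a sequence of $k$ digraphs on $[n]$ such that:*

*(a) each is $(\kappa n/v)$-regular, has all self-loops, and is strongly connected if $\kappa\ge2$;*

*(b) $B$ has exactly $v-1$ nonzero singular values, all equal to $\sigma^k$;*

*(c) every $m$-uplink rule has error factor at least $\frac{v-m}{m(v-1)}\sigma^{2k}$.*

**Remark 2.** These networks attain the sum bound in Proposition 5.1 with $\alpha=\kappa/v$. Against uniform sampling, one slowly decaying mode is enough to produce the worst case. A link-aware server can cancel such a mode. For large $m$, its worst case instead spreads the budget $\gamma$ evenly over about $(1+1/k)m$ modes.

## 6 Numerical Illustration

We evaluate the formulas above; no training experiments were run. The simulations in [1] use clusters of ten clients, with degrees from six to nine before link failures. The table gives error factors for $n=10$ and $\alpha=0.6$.

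| Rule | $m=2$ | $m=3$ | $m=4$ | $m=5$ |
|---|---|---|---|---|
| Uniform sampling, worst 6-regular case, $k=1$ | 0.198 | 0.115 | 0.074 | 0.049 |
| Link-aware bound, $k=1$ | 0.083 | 0.028 | 0.014 | 0.0083 |
| Uniform sampling, worst 6-regular case, $k=2$ | 0.088 | 0.051 | 0.033 | 0.022 |
| Link-aware bound, $k=2$ | 0.033 | 0.0055 | 0.0018 | 0.00082 |

The uniform-sampling values are attained by two 5-cliques with self-loops, joined by a perfect matching. For $k=1$, three link-aware uplinks guarantee error factor $1/36$, whereas uniform sampling needs seven. The value $1/36$ is exactly optimal at this cluster size, by Proposition 5.2 applied to the ten 3-subsets of five points.

For $n=1000$ and $\alpha=1/2$, error factor $1/n$ is guaranteed by 17, 6, and 4 uplinks for $k=1,2,3$, respectively. Uniform sampling needs about 500 in the worst regular case.

## 7 Conclusion

We determined how minimum degree, D2D steps, and uplinks trade off under equal-neighbor mixing. Using the links lowers the worst-case error from order $1/m$ to $(c_k+o(1))\gamma^km^{-(k+1)}$, and no rule improves on this.

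Our lower bounds concern one aggregation with equal-neighbor weights. They do not cover protocols that reroute messages toward the sampled clients or reuse earlier rounds. The exact value of $R_k(m,\alpha)$ without the integrality condition remains open. It would also be useful to have a faster sampler, and to know whether the sharp constant is attainable with nonnegative weights.

## Appendix

### A. Proof of Lemma 4.1

We have $\sum_i\pi_ih_i=0$ and $\sum_i\pi_ih_ih_i^\top=K$. Embed the $h_i$ in $\mathbb R^{n+1}$ with last coordinate zero, and let $F_S$ be the affine hull of $\{h_i:i\in S\}$.

For any $y$, the Gram determinant of $(h_i-y)_{i\in S}$ is $V(S)\operatorname{dist}(y,F_S)^2$, by the base-times-height formula. Since $\sum_i\pi_i(h_i-y)(h_i-y)^\top=K+yy^\top$, the Cauchy–Binet formula gives

$$\sum_{|S|=m}\pi_SV(S)\operatorname{dist}(y,F_S)^2=e_m(K+yy^\top). \tag{8}$$

Move $y$ from zero to the last coordinate vector. Each squared distance increases by one, and the right side increases by $e_{m-1}(K)$. Hence $\sum_S\pi_SV(S)=e_{m-1}(K)$, which is positive because $\operatorname{rank}K\ge m-1$.

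The point of $F_S$ nearest to the origin is $\Sigma^{1/2}z$. So (8) at $y=0$ gives the formula for $\mathbb Ez^\top\Sigma z$. The gradient of $\operatorname{dist}(y,F_S)^2$ at zero is $-2\Sigma^{1/2}z$, and the right side of (8) is even in $y$. Differentiating at zero therefore gives $\mathbb Ez=0$.

To generate $S$, first choose $i$ with probability proportional to $\pi_ie_{m-1}(K+h_ih_i^\top)$. Then choose $m-1$ of the vectors $\sqrt{\pi_j}(h_j-h_i)$ with probability proportional to their Gram determinant. This is ordinary volume sampling, which takes polynomial time [22], and its normalizing constant is $e_{m-1}(K+h_ih_i^\top)$. Each pair $(i,S)$ with $i\in S$ thus has probability proportional to $\pi_SV(S)$, as required. ∎

### B. Proof of Proposition 4.2

**Lemma B.1.** *Let $r\ge1$ be an integer. If finitely many $\lambda_i>0$ and $\tau>0$ satisfy $\sum_i\lambda_i/(\lambda_i+\tau)=r$, then $e_{r+1}(\lambda)/e_r(\lambda)\le r\tau/(r+1)$.*

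*Proof.* There are at least $r+1$ variables. By scaling, assume $\tau=1$. Let a superscript $(i)$ denote omission of $\lambda_i$, and put

$$\delta_i=e_r^{(i)}-e_{r-1}^{(i)}=e_r-(1+\lambda_i)e_{r-1}^{(i)}.$$

The identity $\sum_i\lambda_ie_j^{(i)}=(j+1)e_{j+1}$ gives

$$\sum_i\frac{\lambda_i\delta_i}{1+\lambda_i}=0,\qquad\sum_i\lambda_i\delta_i=(r+1)e_{r+1}-re_r.$$

For $i\ne j$, let $E_l$ be the elementary symmetric polynomials of the other variables, with $E_{-1}=0$. The function

$$F(x)=\frac{E_r+xE_{r-1}}{E_{r-1}+xE_{r-2}}$$

is nondecreasing for $x>0$, by Newton's inequality $E_{r-1}^2\ge E_rE_{r-2}$. The sign of $\delta_i$ is that of $F(\lambda_j)-1$, and the sign of $\delta_j$ is that of $F(\lambda_i)-1$. So $\delta_i>0>\delta_j$ forces $\lambda_i<\lambda_j$. Hence some $\lambda^*$ satisfies $(\lambda_i-\lambda^*)\delta_i\le0$ for all $i$, and

$$\sum_i\lambda_i\delta_i=\sum_i(\lambda_i-\lambda^*)\frac{\lambda_i\delta_i}{1+\lambda_i}\le0.\qquad\blacksquare$$

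If $\operatorname{rank}B<m$, then Lemma 4.1 shows that every draw in Algorithm 1 has $z=0$, and the proposition follows. Assume from now on that $\operatorname{rank}B\ge m$.

**Step 1: one draw.** Let $\Sigma\succ0$ have trace one, and put $Y=B\Sigma^{1/2}$. Let $y_i$ be an orthonormal eigenbasis of $YY^\top$. Its eigenvalues $\lambda_i$ are also those of $K=Y^\top Y$. Choose $\tau>0$ with $\sum_i\lambda_i/(\lambda_i+\tau)=m-1$. For every matrix $X$,

$$\|X\|_F^2+\frac{\|(I-X)Y\|_F^2}{\tau}=\sum_i\Big(\|Xy_i\|^2+\frac{\lambda_i}\tau\|y_i-Xy_i\|^2\Big)\ge\sum_i\frac{\lambda_i}{\lambda_i+\tau}=m-1,$$

by minimizing each summand over the vector $Xy_i$.

Take $X$ diagonal in the left singular basis of $B$, with entry $(1-\theta/\sigma_i)_+$ when $\sigma_i>0$ and zero otherwise. Then $\|(I-X)B\|\le\theta$, so $\|(I-X)Y\|_F^2\le\theta^2$. Consequently,

$$m-1\le\sum_i(1-\theta/\sigma_i)_+^2+\theta^2/\tau$$

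for every $\theta>0$. Lemmas 4.1 and B.1 now give

$$\mathbb Ez^\top\Sigma z\le\frac{m-1}{m}\tau\le\Phi. \tag{9}$$

**Step 2: all directions.** Every draw is conditionally unbiased, so the output of Algorithm 1 is unbiased. For any $i\in S_q$, the choice of weights gives $z_q^\top\Sigma_qz_q\le b_i^\top\Sigma_qb_i\le n$. Hence $\|z_q\|^2\le L:=n^2/\varepsilon$.

The step size is $a=\varepsilon/L^2$. Since projection onto $\mathcal D$ is nonexpansive, every $\Sigma\in\mathcal D$ satisfies

$$\|\Sigma_{q+1}-\Sigma\|_F^2\le\|\Sigma_q-\Sigma\|_F^2-2a\,z_q^\top(\Sigma-\Sigma_q)z_q+a^2L^2.$$

Summing, and using $\|\Sigma_1-\Sigma\|_F\le1$, gives

$$\frac1Q\sum_qz_q^\top(\Sigma-\Sigma_q)z_q\le\frac1{2aQ}+\frac{aL^2}2\le\varepsilon.$$

For a unit vector $y$, take $\Sigma=(1-\varepsilon)yy^\top+\varepsilon I/n$. Taking expectations and using (9) shows that the output satisfies $(1-\varepsilon)\mathbb E(y^\top z)^2\le\Phi+\varepsilon$. By (4), this proves the error bound. The running time follows from Lemma 4.1, since each projection needs one eigendecomposition and one projection onto a simplex.

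**Step 3: removing $\varepsilon$.** Replace $z$ by $z_S=\mathbb E[z\mid S]$. This point lies in the affine hull of $\{b_i:i\in S\}$. The replacement preserves the mean and does not increase the covariance. The rule is now a finite list of probabilities $P_S$ and points $z_S$, and $\sum_SP_S\|z_S\|^2$ stays bounded as $\varepsilon\to0$.

Pass to a subsequence along which every $P_S$ converges. Where the limit is positive, $z_S$ is bounded and may be assumed to converge within its affine hull. Where the limit is zero, $\|P_Sz_S\|=O(\sqrt{P_S})\to0$. The sets with positive limit therefore define an unbiased rule with $\mathbb Ezz^\top\preceq\Phi I$. ∎

### C. Proof of Proposition 5.2

**Construction.** Give each client $i$ a point $\mathrm{pt}(i)$ and a block $\mathrm{bl}(i)$ containing it, so that every point is used $n/v$ times and every block $n/v'$ times. Equal masses on all incident point–block pairs solve this transportation problem fractionally. An integral solution therefore exists.

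Let $G$ contain $j\to i$ exactly when $\mathrm{pt}(i)\in\mathrm{bl}(j)$. It has all self-loops and is $d$-regular, with $d=\kappa n/v=r_1n/v'$. Let $W$ be its equal-neighbor matrix. The reverse digraph has matrix $W^\top$. Alternate the two digraphs so that $A=WW^\top W\cdots$ has $k$ factors. Then $AA^\top=(WW^\top)^k$.

**Spectrum.** Let $\mathcal U$ be the $(v-1)$-dimensional space of zero-sum vectors whose $i$-th entry depends only on $\mathrm{pt}(i)$, and let $P$ be the orthogonal projection onto it. An entry of $WW^\top$ equals $nr_1/(v'd^2)$ if the two clients have the same point, and $nr_2/(v'd^2)$ otherwise. Since $n^2(r_1-r_2)/(vv'd^2)=\sigma^2$,

$$WW^\top=\tfrac1n\mathbf 1\mathbf 1^\top+\sigma^2P,\qquad BB^\top=\sigma^{2k}P.$$

This proves (b). A regular digraph that is not strongly connected is a disjoint union of regular digraphs, so its matrix has singular value one at least twice. For $\kappa\ge2$ we have $\sigma<1$, which completes (a).

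**Lower bound.** It suffices to use scalar updates. Given $\phi\in\mathbb R^v$ with mean $\bar\phi$, define $y\in\mathcal U$ by $y_i=\phi_{\mathrm{pt}(i)}-\bar\phi$. Put $g=\bar\phi\mathbf 1+\sigma^{-2k}A^\top y$. Then

$$\Delta_i=\phi_{\mathrm{pt}(i)},\qquad\bar g=\bar\phi,\qquad H(g)=\frac{\sigma^{-2k}}v\sum_a(\phi_a-\bar\phi)^2.$$

Let $\phi_a=c+\xi_a$, where $c\sim\mathcal N(0,L)$ and the $\xi_a\sim\mathcal N(0,1)$ are all independent. Then $\mathbb EH(g)=\sigma^{-2k}(v-1)/v$.

A rule sees at most $m$ coordinates of $\phi$, and we may reveal more until it has seen exactly $m$. Its choices depend only on earlier observations and independent randomness. The posterior is thus the same as if the observed set had been fixed in advance. In particular, $c$ has posterior variance $1/(m+1/L)$, and $\bar\phi$ has posterior variance

$$\frac{(v-m)^2}{v^2(m+1/L)}+\frac{v-m}{v^2}\ \longrightarrow\ \frac{v-m}{vm}\qquad(L\to\infty).$$

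No estimate has smaller mean squared error under this prior. Averaging (1) over the prior and letting $L\to\infty$ proves (c). ∎

### D. Proof of Theorem 4.3

**(a)** Put $r=m-1$, $s=(\gamma/u)^{k/2}$, and $\theta=s(1-r/u)>0$. The function

$$\chi(x)=(1-\theta/x)_+\,x^{-1/k}$$

is nondecreasing up to $x=(k+1)\theta$ and decreasing afterward. If $u=(k+1)r/k$, then $(k+1)\theta=s\le1$. If $u=\gamma$, then $(k+1)\theta\ge1=s$. In both cases, the maximum of $\chi$ on $(0,1]$ is attained at $s$. Proposition 5.1 gives

$$\sum_i(1-\theta/\sigma_i)_+^2=\sum_i\chi(\sigma_i)^2\sigma_i^{2/k}\le\gamma\,\chi(s)^2=\frac{r^2}u<r.$$

Therefore

$$\Phi\le\frac rm\cdot\frac{s^2(1-r/u)^2}{r-r^2/u}=\frac{s^2}m\Big(1-\frac ru\Big)=\Psi_k(m,\alpha).$$

The bound on $R_k$ follows from Proposition 4.2.

**(b)** Take $v=u+1>m$ and $\kappa=\alpha v$, and use all $\kappa$-subsets as blocks. Then $\sigma^2=\gamma/u$, and the lower bound in Proposition 5.2 equals (6).

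**(c)** By the prime number theorem, we can choose a prime $v=(1+o(1))(k+1)m/k$. Let $\kappa=\lceil\alpha v\rceil$. The affine maps $x\mapsto ax+b$, $a\ne0$, act 2-transitively on $\mathbb Z_v$. The images of one $\kappa$-set under these maps thus form a 2-design with $v(v-1)$ blocks.

For large $m$, Proposition 5.2 gives a strongly connected $\alpha$-dense example for every $n$ divisible by $v(v-1)$. In these examples,

$$\frac{v-m}{v-1}\to\frac1{k+1},\qquad m\sigma^2\to\frac{k\gamma}{k+1}.$$

Hence $\liminf m^{k+1}R_k(m,\alpha)\ge c_k\gamma^k$. Part (a) and (7) give the matching upper limit. ∎

### E. Proof of Theorem 4.4

**(a)** This is essentially the regular case of the analysis in [1]. Let $W$ be the matrix of a $d$-regular digraph. It preserves $\mathbf 1^\perp$ and has norm one. On $\mathbf 1^\perp$, the matrix $-dW$ agrees with $\mathbf 1\mathbf 1^\top-dW$, which is nonnegative with all row and column sums $n-d$. So $W$ has norm at most $\min\{1,\gamma\}$ on that subspace. The claim follows because the sample mean has variance $\frac{n-m}{m(n-1)}H(\Delta)$.

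**(b)** Choose a rational $\rho$ with $\max\{0,2\alpha-1\}<\rho<\alpha$, and let $M$ be its denominator. Since $0<\alpha-\rho/2<1/2$, there is $\delta>0$ such that, for all large $n$,

$$2\le d-\rho(1-\omega)n\le\omega n\qquad\text{whenever }|\omega-\tfrac12|\le\delta. \tag{10}$$

Divide the clients into $J=n/M$ groups of size $M$, and give each group a bit. Let $U$ be the union of the groups with bit one, and let $\omega=|U|/n$.

When $|\omega-\frac12|\le\delta$, build a digraph as follows. Join every two groups with different bits by a $\rho M$-regular bipartite graph, with links in both directions. Inside $U$, add the circulant digraph with offsets $0,1,\dots,d-\rho(1-\omega)n-1$. Do the same inside the complement, with $\omega$ and $1-\omega$ exchanged. By (10), this is a well-defined, strongly connected, $d$-regular digraph.

Its matrix has eigenvector $\mathbf 1_U-\omega\mathbf 1$, with eigenvalue $\lambda=1-\rho n/d\ge1-\rho/\alpha>0$. The input $g=\omega\mathbf 1+\lambda^{-k}(\mathbf 1_U-\omega\mathbf 1)$ therefore satisfies

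$$\Delta=\mathbf 1_U,\qquad\bar g=\omega,\qquad H(g)\le\lambda^{-2k}/4.$$

So the rule must estimate the mean of $J$ bits after reading at most $m$ of them. We may assume that it reads exactly $m$ and that its output lies in $[0,1]$.

Let $L=\lceil\sqrt m\rceil$. Draw $\vartheta\sim\mathrm{Beta}(L,L)$, and then draw the bits independently with mean $\vartheta$. By exchangeability, adaptive queries give the same experiment as fixed ones. The expected posterior variance of $\vartheta$ is

$$\frac{L}{2(2L+1)(2L+m)}=\frac{1-o(1)}{4m}.$$

By the law of total variance, the expected posterior variance of $\omega$ is at least $(1-m/J)^2$ times this quantity.

The variable $\vartheta$ is distributed as the median of $2L-1$ independent uniform variables. Hoeffding's inequality, applied to those variables and then to the bits, gives $\mathbb P(|\omega-\frac12|>\delta)=e^{-\Omega(\sqrt m)}=o(1/m)$. The squared error is at most one. Hence some bit assignment with $|\omega-\frac12|\le\delta$ has mean squared error at least $\big((1-m/J)^2-o(1)\big)/(4m)$.

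Since $m/J\le M/C$, the error factor on the corresponding digraph is at least

$$\big((1-M/C)^2-o(1)\big)\frac{(1-\rho/\alpha)^{2k}}m$$

when $C>M$. As $\rho$ decreases to $\max\{0,2\alpha-1\}$, the quantity $1-\rho/\alpha$ tends to $\min\{1,\gamma\}$. Choosing first $\rho$ and then $C$ proves the claim. ∎

### F. Proof of Theorem 4.5

This is a standard local-SGD argument. Condition on $x=x^{(t)}$, and write $D=\|x-x^*\|^2$ and $h=T\eta_t\le\mu/(48\beta^2)$. Decompose

$$g_j=-h\nabla f_j(x)+\xi_j+\psi_j,$$

where $\xi_j$ collects the gradient noise and $\psi_j$ collects the change of $\nabla f_j$ along the local path. Bars denote averages over all $N$ clients.

Let $M_j$ be the largest root-mean-square distance from $x$ among client $j$'s local iterates. Smoothness gives $\mathbb E\|\psi_j\|^2\le h^2\beta^2M_j^2$. Orthogonality of the noise terms gives $\mathbb E\|\bar\xi\|^2\le h^2\varrho^2/(NT)$. Together with Minkowski's inequality, it also gives

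$$M_j\le h\|\nabla f_j(x)\|+h\varrho/\sqrt T+h\beta M_j.$$

Since $h\beta\le1/2$ and $\frac1N\sum_j\|\nabla f_j(x)\|^2\le2\zeta^2+2\beta^2D$, we obtain

$$M^2:=\frac1N\sum_jM_j^2\le16h^2(\beta^2D+Z).$$

Given the updates, the cluster errors are independent and centered. They add at most $\sum_\ell(n_\ell/N)^2R_\ell\,\mathbb EH_\ell\le\bar RM^2$ to the mean squared error, where $H_\ell$ is the variance of the updates in cluster $\ell$.

Put $y=x-x^*-h\nabla f(x)$ and $a=h\mu$. Assumption 1 gives $\|y\|^2\le(1-a)^2D$. Using $\mathbb E\bar\xi=0$ and Young's inequality,

$$\begin{aligned}\mathbb E\|x^{(t+1)}-x^*\|^2&\le\Big(1+\frac a2\Big)\|y\|^2+\Big(2+\frac2a\Big)\mathbb E\|\bar\psi\|^2+2\,\mathbb E\|\bar\xi\|^2+\bar RM^2\\&\le\Big(1-\frac{11a}8\Big)D+16h^2\Big(\frac{3h\beta^2}\mu+\bar R\Big)(\beta^2D+Z)+\frac{2h^2\varrho^2}{NT}.\end{aligned}$$

The coefficient of $D$ in the middle term is at most $\frac{17}{48}a\le\frac38a$. With $s=t+t_1$ and $D_t=\mathbb E\|x^{(t)}-x^*\|^2$, it follows that

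$$D_{t+1}\le\Big(1-\frac3s\Big)D_t+\frac{2C_1}{s^2}+\frac{C_2}{s^3},\qquad C_1=\frac{9\varrho^2/(NT)+72\bar RZ}{\mu^2},\quad C_2=\frac{1296\beta^2Z}{\mu^4}.$$

By convexity, $(1-j/s)s^{-j}\le(s+1)^{-j}$ for $j=1,2,3$. Induction on $t$ now gives $D_t\le(t_1/s)^3D_0+C_1/s+C_2/s^2$. ∎
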